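# Deterministic Approximation for the Set Multicover Problem by Double Counting

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\mathcal H$ be a hypergraph on $n$ vertices with maximum edge size $l$, maximum degree $\Delta$ and minimum degree at least $b\ge1$, and put $\delta:=\Delta-b+1$. SET $b$-MULTICOVER asks for as few edges as possible that cover every vertex at least $b$ times. For $b\geq2$ and $l$ small compared with $n$, El Ouali, Munstermann and Srivastav (Algorithmica 74(2):574–588, 2016) obtained the approximation ratio $\delta\bigl(1-\frac{11(\Delta-b)}{72l}\bigr)$ with constant probability, under a standing assumption which implies $\delta\le\frac32l$. We derive this ratio from one double count. Keep the edges of LP value at least $1/\delta$, and then delete redundant edges in any order. The remaining cover is at most $\frac{\delta l}{l+\delta-1}$ times as large as the LP optimum. This gives their ratio whenever $\Delta-b\le\frac{61}{11}l$, deterministically and with no condition relating $l$ to $n$.

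## 1 Introduction

Consider a hypergraph $\mathcal H=(V,\mathcal E)$ with $n\geq1$ vertices, maximum vertex degree $\Delta$ and maximum edge size $l$. Given an integer $b\ge1$, a set $C\subseteq\mathcal E$ is a *set $b$-multicover* if each vertex lies in at least $b$ of its edges. In SET $b$-MULTICOVER we seek such a set of smallest size.

Throughout, all degrees are at least $b$, so that a solution exists, and $\delta:=\Delta-b+1$. Covers are compared with the optimal value $\mathrm{Opt}^*$ of the linear programming relaxation, which is a lower bound on the size of every solution.

### 1.1 Previous Work

The greedy algorithm has ratio $1+\ln l$ (see [11]). Rounding the LP at the threshold $1/\delta$ has ratio $\delta$. This is due to Hochbaum [5] for $b=1$ and to Peleg, Schechtman and Wool [9] in general; see Hall and Hochbaum [4] for an earlier approach by duality. Peleg et al. also gave a randomized algorithm whose ratio is below $\delta$ but approaches $\delta$ for large $n$.

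El Ouali, Munstermann and Srivastav [1, Theorems 4 and 5] obtained a saving independent of $n$. For $b\ge2$ their hybrid algorithm, which consists of randomized rounding and a repairing step, finds a set $b$-multicover $C$ with

$$|C|\le\delta\left(1-\frac{11(\Delta-b)}{72l}\right)\mathrm{Opt}^*. \tag{1}$$

The success probability is at least

- $1-e^{-2}-e^{-6}\approx0.862$ if $3\le l\le2^{-1/4}3^{-1}(nb)^{1/5}$;
- $1-\frac1{b+1}$ if $l\le\sqrt{11/72}\;n^{1/4}$.

Both theorems are subject to a standing assumption, introduced just before their Theorem 4:

$$\delta\cdot\mathrm{Opt}^*\le c\cdot bn. \tag{2}$$

The two proofs use it with $c=16/15$ and $c=3/2$, respectively. On instances violating (2), the guarantee in [1] is the ratio $\delta/c$, which any cover with at most $bn$ edges attains. Without some such restriction (1) is false (Remark 2). The proofs in [1] rely on the Angluin–Valiant, bounded differences and Chebyshev–Cantelli inequalities and on complementary slackness.

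Gorgi, El Ouali, Srivastav and Hachimi [2,3] later removed the condition on $l$, again by randomized rounding, repairing and concentration estimates. The ratio in [3] is

$$\delta\cdot\max\left\{\frac{15}{16},\;1-\frac{(b-1)e^{(3\delta+1)/8}}{72l}\right\}.$$

For $b=1$, a ratio depending on both $\Delta$ and $l$ was given by Saket and Sviridenko [10].

### 1.2 Our Results

In Theorem 2 we prove that threshold rounding, followed by the deletion of redundant edges, has ratio

$$\frac{\delta l}{l+\delta-1}=\delta\left(1-\frac{\Delta-b}{l+\Delta-b}\right)$$

on every feasible instance. The proof uses no probability and no LP duality.

Inequality (1) follows whenever $\Delta-b\le\frac{61}{11}l$ (Corollary 1). This range contains all instances satisfying (2) with $c=3/2$, hence all those treated by either theorem of [1]. On these instances the constant $\frac{11}{72}$ improves to $\frac25$. The fallback ratio $\delta/c$ on instances violating (2) is retained as well. Our aim is a simple proof, and for some parameters the greedy algorithm or that of [3] has a better ratio.

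The ingredients are known. The threshold comes from [5,9], and deleting redundant sets is a standard clean-up step. The closest work is [2]. Its Section 3 exploits the surplus $\delta x^*_E-1$ of edges with large LP value. Its Section 4 analyzes the complement of a maximal $\mathbf k$-matching, that is, a minimal multicover chosen without the LP, in nearly uniform hypergraphs. For vertex cover ($b=1$, $\Delta=2$) our ratio is the familiar $2-\frac2{l+1}$, obtained by discarding a maximal independent set after the reduction of Nemhauser and Trotter [8]; Hochbaum [6] has the sharper $2-\frac2l$. The step that we have not seen elsewhere is to count the surplus *after* the deletions, and only at vertices covered *exactly* $b$ times.

Section 2 fixes notation, Sect. 3 states the algorithm, and Sect. 4 completes the proof. Section 5 is an independent supplement, which also recovers both success probabilities for the particular algorithm of [1]. Section 6 lists two questions.

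## 2 Definitions and Tools

Edges are non-empty, and $\Gamma(v)$ denotes the set of edges containing the vertex $v$. A set $b$-multicover is *minimal* if no proper subset of it is a set $b$-multicover.

An edge has at most $l$ vertices. So for every $X\subseteq V$ and all non-negative weights $(w_E)_{E\in\mathcal E}$,

$$\sum_{v\in X}\ \sum_{E\in\Gamma(v)}w_E\;\le\;l\sum_{E\in\mathcal E}w_E. \tag{3}$$

This is the only tool in the main proof. The supplement in Sect. 5 also needs the Chebyshev–Cantelli inequality.

**Theorem 1** (see [7]) *If a random variable $F$ has variance at most $\sigma^2$, then $\Pr(F\ge\mathbb E(F)+a)\le\sigma^2/(\sigma^2+a^2)$ for all $a>0$.*

## 3 The Deterministic Algorithm

The relaxation of SET $b$-MULTICOVER is

$$(b\text{-LP})\qquad \mathrm{Opt}^*=\min\Bigl\{\sum_{E\in\mathcal E}x_E\ :\ x\in[0,1]^{\mathcal E},\ \sum_{E\in\Gamma(v)}x_E\ge b\ \text{ for all }v\in V\Bigr\}.$$

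Applying (3) to $X=V$ and an optimal solution gives

$$bn\le l\cdot\mathrm{Opt}^*. \tag{4}$$

> **Algorithm 1: ROUND AND DELETE**
>
> **Input:** An integer $b\ge1$ and a hypergraph with minimum degree at least $b$
>
> **Output:** A minimal set $b$-multicover $C$
>
> 1. Compute an optimal solution $x^*$ of $b$-LP.
> 2. (Rounding) Set $C:=\{E\in\mathcal E\mid x^*_E\ge1/\delta\}$.
> 3. (Deleting) While some $E\in C$ is such that $C\setminus\{E\}$ is a set $b$-multicover, delete one such edge from $C$.
> 4. Return $C$.

The algorithm solves one linear program and makes at most $|\mathcal E|$ deletions, so it runs in polynomial time.

## 4 The Analysis

We first recall why threshold rounding is feasible [9].

**Lemma 1** *The set chosen in step 2 is a set $b$-multicover.*

*Proof* Suppose that fewer than $b$ edges of $\Gamma(v)$ have value at least $1/\delta$. The $b-1$ largest values on $\Gamma(v)$ add up to at most $b-1$. At most $\delta$ values remain, and each is below $1/\delta$. The total is therefore less than $b$, which violates the constraint of $v$. $\square$

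So the output is a minimal set $b$-multicover. We now bound its size.

**Theorem 2** *Let $b\ge1$, and let $\mathcal H$ have minimum degree at least $b$, maximum degree $\Delta$ and maximum edge size $l$. Algorithm 1 returns a set $b$-multicover $C$ with $|C|\le bn$ and*

$$|C|\le\frac{\delta l}{l+\delta-1}\,\mathrm{Opt}^*.$$

*Proof* Let $T$ be the set of vertices lying in exactly $b$ edges of $C$. Every edge of $C$ meets $T$, since otherwise it could be deleted. Hence $|C|\le b|T|\le bn$.

Define the *surplus* of an edge by

$$s_E:=\begin{cases}\delta x^*_E-1&\text{if }E\in C,\\ \delta x^*_E&\text{otherwise.}\end{cases}$$

By step 2, no surplus is negative. At a vertex of $T$ the surpluses add up to at least $\delta b-b$. Therefore

$$(\delta-1)|C|\;\le\;(\delta-1)b|T|\;\le\;\sum_{v\in T}\sum_{E\in\Gamma(v)}s_E\;\overset{(3)}{\le}\;l\sum_{E\in\mathcal E}s_E\;=\;l\,\bigl(\delta\,\mathrm{Opt}^*-|C|\bigr).$$

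Solving for $|C|$ proves the theorem. $\square$

The ratio of [1] now follows by comparing constants.

**Corollary 1** *Under the hypotheses of Theorem 2, the output $C$ has the following properties.*

(i) *If $\Delta-b\le\frac{61}{11}l$, then (1) holds. Otherwise $|C|\le\frac{11}{72}\,\delta\,\mathrm{Opt}^*$.*

(ii) *If (2) holds with $c\le\frac32$, then (1) holds, even with $\frac25$ in place of $\frac{11}{72}$.*

(iii) *If (2) fails for some $c>0$, then $|C|<\frac\delta c\,\mathrm{Opt}^*$.*

*Proof* Put $D:=l+\Delta-b$. The ratio in Theorem 2 is

$$\delta\cdot\frac lD=\delta\Bigl(1-\frac{\Delta-b}{D}\Bigr).$$

The two cases of (i) are $D\le\frac{72}{11}l$ and $D>\frac{72}{11}l$. In (ii), inequalities (2) and (4) give $\delta\le\frac32l$, so $D\le\frac52l$. Part (iii) follows from $|C|\le bn$. $\square$

*Remark 1* Theorem 2 extends to individual demands $1\le b_v\le|\Gamma(v)|$, as studied in [2,3], with $b:=\min_vb_v$ in the definition of $\delta$. Use $b_v$ at the vertex $v$ in both proofs, and replace $b|T|$ and $bn$ by $\sum_{v\in T}b_v$ and $\sum_{v\in V}b_v$.

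*Remark 2* No algorithm satisfies (1) on all instances, since the right-hand side is negative for $\Delta-b>\frac{72}{11}l$. The value $c=72/11$ in (2), which [1] mentions in order to ensure non-negativity, is not sufficient either.

To see this, take $b=2$, place 16 vertices on a cycle, and let the 16 arcs of 13 consecutive vertices be edges. Add further 13-element edges until $\Delta=86$. The value $2/13$ on each arc, together with (4), shows that $\mathrm{Opt}^*=32/13$. Thus $\delta\,\mathrm{Opt}^*/(bn)=85/13<72/11$. Every cover has at least 3 edges, whereas the right-hand side of (1) is $\frac{85}{78}\cdot\frac{32}{13}<3$. Disjoint copies give such examples with arbitrarily large $n$.

## 5 An Analysis of the Hybrid Algorithm

The approximation result is now proved. The theorems of [1] can also be read as statements about one particular algorithm, so we add a short proof of these statements. It follows the second moment approach of [1, Sect. 5], including the estimate of the expectation. We bound the variance before repairing, and we observe that one computation covers both ranges of $l$.

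The hybrid algorithm has a parameter $\epsilon$. With $\lambda:=(1-\epsilon)\delta$, it selects each edge $E$ independently with probability $\min\{1,\lambda x^*_E\}$. Then, as long as some vertex is covered fewer than $b$ times, it adds an unused edge of positive LP value through such a vertex.

If $\Delta=b$, then $x^*\equiv1$ and (1) is trivial. So let $\Delta>b$.

**Theorem 3** *Let $\Delta>b\ge2$, let all degrees be at least $b$, and let $0\le\beta\le1$. Suppose that*

$$\epsilon=\frac{(1+\beta)\,\delta\,\mathrm{Opt}^*}{6bn}\le\frac14 .$$

*Then the output of the hybrid algorithm violates (1) with probability at most $\frac1{1+q}$, where $q:=\bigl(\frac{11}{72}\bigr)^2\frac{bn}{l^4}$.*

*Proof* Let $Y$ be the number of edges selected before repairing. Let $U$ be the number of vertices that are *deficient*, that is, covered fewer than $b$ times at that moment.

Fix a vertex $v$, and list the LP values on $\Gamma(v)$ as $y_1\ge\dots\ge y_\Delta$, padded with zeros. From $b\le b-2+(\delta+1)y_{b-1}$ we get

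$$\lambda y_{b-1}\ge\frac34\cdot\frac{2\delta}{\delta+1}\ge1.$$

So the first $b-1$ edges are always selected. Each deficient vertex thus needs only one more edge, and $|C|\le F:=Y+U$.

The last $\delta$ values sum to at least 1. If $\lambda y_b\ge1$, then $v$ is never deficient. Otherwise, by the AM–GM inequality, it is deficient with probability

$$\prod_{j=b}^{\Delta}(1-\lambda y_j)\le\Bigl(1-\frac\lambda\delta\Bigr)^\delta\le\epsilon^2.$$

Put $M:=\delta\,\mathrm{Opt}^*$. Since $b\ge2$, we have $n\epsilon^2\le\frac{(1+\beta)\epsilon}{12}M\le\frac M{24}$. By (4), $\epsilon\ge\frac{(1+\beta)\delta}{6l}$. As $(1+\beta)(11-\beta)\ge11$, it follows that

$$\mathbb E(F)\le(1-\epsilon)M+n\epsilon^2\le\Bigl(1-\frac{(11-\beta)\epsilon}{12}\Bigr)M\le\Bigl(1-\frac{11\delta}{72l}\Bigr)M.$$

Next, $\mathrm{Var}(Y)\le\mathbb E(Y)\le M\le\delta lM/2$. At most $\delta$ edges through a vertex have selection probability below 1. Hence its deficiency indicator has non-zero covariance with at most $\delta l$ such indicators, itself included, and each covariance is at most $\epsilon^2$. This gives $\mathrm{Var}(U)\le\delta l\,n\epsilon^2\le\delta lM/24$. Standard deviations are subadditive, so

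$$\mathrm{Var}(F)\le\bigl(2^{-1/2}+24^{-1/2}\bigr)^2\,\delta lM\le\delta lM.$$

If (1) fails, then $F\ge\mathbb E(F)+a$ with $a:=\frac{11M}{72l}$. By (4),

$$\frac{a^2}{\delta lM}=\Bigl(\frac{11}{72}\Bigr)^2\frac{\mathrm{Opt}^*}{l^3}\ge q,$$

and Theorem 1 finishes the proof. $\square$

In Theorem 5 of [1] we have $\beta=0$ and $c=3/2$, so $\epsilon\le\frac14$. The bound on $l$ gives $q\ge b$, and the success probability is at least $1-\frac1{b+1}$.

In Theorem 4 of [1] the bounds on $l$ give $bn\ge3^5l^5\ge3^6l^4$. The choices made there are $\beta=\sqrt2\,l/\sqrt{nb}<\frac14$ and $c=16/15$, so $\epsilon\le\frac29$. Moreover $q\ge(33/8)^2>17$, and the success probability exceeds $\frac{17}{18}>1-e^{-2}-e^{-6}$.

## 6 Future Work

The inequality $|C|\le b|T|$ counts edges, so the proof of Theorem 2 does not carry over directly to edges with costs. It would be useful to have an equally short argument for that case. One may also ask whether a purely combinatorial algorithm attains the ratio $\frac{\delta l}{l+\delta-1}$ with as brief an analysis.
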